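\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\done}{\hfill$\square$}

\title{Weak Reverse Exchangeability and Extreme Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

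\begin{abstract}
A weak form of multivariate reverse exchangeability is introduced, in which the coordinates that are not exchanged may drift. Under a weight condition on the drift bounds, $|\max(X_1,\dots,X_n)|$ and $|\min(X_1,\dots,X_n)|$ are shown to be stochastically nondecreasing in $n$. For any nonnegative drift bounds that violate the condition, a counterexample is constructed. The condition holds for every centered elliptical distribution with equal scales, whatever its correlations. Extensions are given to certain noncentral distributions, and to elliptical copulas with symmetric marginals whose absolute values increase stochastically.
\end{abstract}

\section{Introduction}

Let $\Phi_n(\,\cdot\,;\mathbf R)$ be the cumulative distribution function (cdf) of a centered normal vector $\bX=(X_1,\dots,X_n)$ with unit variances and correlation matrix $\mathbf R$, let $\Phi$ be the standard normal cdf, and write $M_l:=\max(X_1,\dots,X_l)$. The starting point of \citet{JP} is the identity
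\begin{equation}\label{bivid}
\Phi_2(x,x;\mathbf R)-\Phi_2(-x,-x;\mathbf R)=\Phi(x)-\Phi(-x),\qquad x\ge0,
\end{equation}
that is, $|M_2|\eqd|X_1|$. They traced it to \emph{reverse exchangeability} (RE), the property $(X_1,X_2)\eqd(-X_2,-X_1)$. Their main multivariate result, Theorem 3.6, states that $|M_l|$ is stochastically nondecreasing in $l$ if, for each $l$, some pair $(X_k,X_l)$ with $k<l$ can be replaced by $(-X_l,-X_k)$ without changing the distribution of $(X_1,\dots,X_l)$.

This hypothesis requires all other coordinates to stay fixed during the exchange. For a normal vector it forces $\rho_{il}=-\rho_{ik}$ for all $i<l$, $i\ne k$. Accordingly, the multivariate normal and elliptical examples of \citet[Examples 3.10 and 4.11]{JP} have either this sign pattern or equal correlations. Yet \eqref{bivid} holds for \emph{every} pair of coordinates, whatever $\mathbf R$ may be. One may therefore ask how far the other coordinates can be allowed to move.

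We answer this in terms of bounds on their drift. Theorem \ref{main} obtains the conclusion of Jiang and Perlman whenever the drift bounds admit a certain system of weights; their theorem is the case of one nonzero weight and no drift. Theorem \ref{sharp} shows that for nonnegative drift bounds the weight condition cannot be weakened. Like Jiang and Perlman, we compare the event that a new variable carries the maximum into $[-x,x]$ with the event that it carries the maximum out. The new step is to use several exchanges, choosing one for each sample point by a rule that can be read off from the image point.

When all the exchanges come from linear reflections, orthogonal or not, the weights exist automatically (Theorem \ref{oblique}). This covers all centered elliptical distributions with equal scales. In particular, \eqref{bivid} is the equality case of
\begin{equation}\label{multid}
\Phi_n(x,\dots,x;\mathbf R)-\Phi_n(-x,\dots,-x;\mathbf R)\le\Phi(x)-\Phi(-x),\qquad x\ge0,
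\end{equation}
which holds for all $n$ and $\mathbf R$, and whose left side cannot increase when a variable is added (Corollary \ref{normal}). Theorem \ref{means} treats unimodal elliptical distributions with equal scales whose centers have nonnegative pairwise sums. Theorem \ref{copula} treats symmetric variables whose absolute values increase stochastically, replacing the independence assumed in \citet[Theorem 5.2]{JP} by an arbitrary elliptical copula.

The inequality of \citet{Slepian} does not yield \eqref{multid}, since it moves both terms on the left in the same direction. \citet{CCK} bound the left side by $4x(1+\mathrm{E}M_n)$; their bound applies to intervals with any center, but can grow with $n$. \citet{Mulgund} finds the correlation matrix that makes the signed maximum stochastically largest. \citet{MR} compare the absolute values of different order statistics within a simple random sample from a symmetric population.

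\section{Weak Reverse Exchangeability for Multivariate Distributions}

We use the terminology of \citet{JP}. The cdf of $U$ is $F_U$, and $U\lest V$ means $F_U\ge F_V$; the inequality is \emph{strict} if also $F_U\ne F_V$. A random vector $\bX=(X_1,\dots,X_n)$ is RE$(k,n)$ if substituting $(-X_n,-X_k)$ for $(X_k,X_n)$ preserves its distribution, and RE$(n)$ if this holds for some $k<n$. It is SIAMX (stochastically increasing in absolute maximum) if $|M_1|\lest\cdots\lest|M_n|$, and SIAMX* if moreover $|M_1|\eqd|M_2|$. In addition, we call $\bX$ \emph{totally SIAMX} if
\[
\Big|\max_{i\in S}X_i\Big|\lest\Big|\max_{i\in T}X_i\Big|\qquad\text{whenever }\emptyset\ne S\subseteq T\subseteq\{1,\dots,n\}.
\]
The corresponding properties of the minimum, written with SIAMN, are these same properties for $-\bX$.

\begin{defn}\label{drift}
Let $k<n$ and let $\bb=(b_i\mid i\ne k,n)$ be a real vector. We say that $\bX$ is \emph{RE$(k,n)$ with drift at most $\bb$}, designated by \emph{RE$(k,n;\bb)$}, if there are random vectors $\bY\eqd\bZ\eqd\bX$ on a common probability space such that, almost surely,
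\begin{align}
(Z_k,Z_n)&=(-Y_n,-Y_k),\label{swap}\\
Z_i&\le Y_i+b_i\,|Y_k+Y_n|\quad\text{for all }i\ne k,n,\text{ whenever }Y_k+Y_n<0.\label{bound}
\end{align}
\end{defn}

When $Y_k+Y_n<0$, the exchange \eqref{swap} raises both exchanged coordinates by $|Y_k+Y_n|$. Condition \eqref{bound} lets the $i$th coordinate rise by up to $b_i$ times as much.

\begin{defn}\label{wre}
The vector $\bX$ is \emph{weakly reverse exchangeable}, designated by \emph{WRE$(n)$}, if there are weights $c_1,\dots,c_{n-1}\ge0$, not all zero, such that for every $k\in K:=\{k\mid c_k>0\}$, $\bX$ is RE$(k,n;\bb_k)$ for some $\bb_k=(b_{ik})$ with
\begin{equation}\label{weights}
b_{ik}c_k\le c_i\qquad\text{for all }i\ne k,n.
\end{equation}
A number $\delta\ge0$ is a \emph{margin} if $(b_{ik}+\delta)c_k\le c_i$ for all distinct $i,k\in K$.
\end{defn}

Zero is always a margin, and every $\delta\ge0$ is a margin if $|K|=1$. Taking $K=\{k\}$ and zero drift shows that RE$(n)\implies$ WRE$(n)$, while WRE$(2)$ is the same as RE. Equal weights show that $\bX$ is WRE$(n)$ if it is RE$(k,n;\mathbf 1)$ for every $k<n$, where $\mathbf 1=(1,\dots,1)$.

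For $l\ge2$, let $M_l'$ be the second largest of $X_1,\dots,X_l$, counted with multiplicity.

\begin{prop}\label{step}
Let $\bX$ be WRE$(n)$ with margin $\delta$.

(i) $|M_{n-1}|\lest|M_n|$.

(ii) If $n\ge3$, then for every $x\ge0$,
\begin{multline}\label{remainder}
F_{|M_{n-1}|}(x)-F_{|M_n|}(x)\\
\ge\Pr\big[-x\le M'_{n-1}\le M_{n-1}\le x<X_n,\ \ M_{n-1}-M'_{n-1}<\delta(M_{n-1}+X_n)\big].
\end{multline}

(iii) $-\bX$ is also WRE$(n)$ with margin $\delta$.
\end{prop}

\begin{proof}
(i) For $\by\in\R^n$ put $m(\by):=\max(y_1,\dots,y_{n-1})$, and for $x\ge0$ put
\[
N_x:=\{\by\mid |m(\by)|\le x<y_n\},\qquad W_x:=\{\by\mid |y_n|\le x<-m(\by)\}.
\]
The last coordinate carries the maximum out of $[-x,x]$ exactly on $N_x$, and into $[-x,x]$ exactly on $W_x$. Hence
\begin{equation}\label{gap}
F_{|M_{n-1}|}(x)-F_{|M_n|}(x)=\Pr[\bX\in N_x]-\Pr[\bX\in W_x].
\end{equation}
We partition both sets. For $\by\in W_x$ the numbers $s_i:=-(y_i+y_n)$, $i<n$, are positive. Define
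\begin{align*}
\kappa(\by)&:=\text{the smallest $k\in K$ that minimizes $s_k/c_k$},&&\by\in W_x,\\
\lambda(\bz)&:=\text{the smallest $k<n$ with $z_k=m(\bz)$},&&\bz\in N_x.
\end{align*}
Fix $k\in K$ and let $(\bY,\bZ)$ be the pair given by RE$(k,n;\bb_k)$. We claim that, almost surely,
\begin{equation}\label{claim}
\bY\in W_x,\ \kappa(\bY)=k\quad\implies\quad\bZ\in N_x,\ \lambda(\bZ)=k.
\end{equation}
Assume the left side, and evaluate the $s_i$ at $\bY$. By \eqref{swap}, $|Z_k|\le x<Z_n$. If $i<n$ and $i\notin K$, then $b_{ik}\le0$ by \eqref{weights}, so
\begin{equation}\label{outside}
Z_i\le Y_i<-x\le Z_k.
\end{equation}
If $i\in K\setminus\{k\}$, then $Y_i=Z_k-s_i$, so \eqref{bound} gives
\begin{equation}\label{inside}
Z_k-Z_i\ \ge\ s_i-b_{ik}s_k\ \ge\ c_i\Big(\frac{s_i}{c_i}-\frac{s_k}{c_k}\Big)+\delta s_k .
\end{equation}
Because $\kappa(\bY)=k$, the right side is nonnegative, and it is positive when $i<k$. Thus $m(\bZ)=Z_k$ and no smaller index attains this value, which proves \eqref{claim}. Since $\bY\eqd\bZ\eqd\bX$,
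\begin{equation}\label{pieces}
\Pr[\bX\in W_x,\ \kappa(\bX)=k]\le\Pr[\bX\in N_x,\ \lambda(\bX)=k].
\end{equation}
Summation over $k\in K$ shows that \eqref{gap} is nonnegative.

(ii) Write the event in \eqref{remainder} as $\{\bX\in D_x\}$, so that $D_x\subseteq N_x$. Under the left side of \eqref{claim}, the second largest of $Z_1,\dots,Z_{n-1}$ is $Z_i$ for some $i\ne k$. Either $Z_i<-x$ by \eqref{outside}, or $Z_k-Z_i\ge\delta s_k=\delta(Z_k+Z_n)$ by \eqref{inside}. In both cases $\bZ\notin D_x$. So \eqref{pieces} holds with $N_x\setminus D_x$ in place of $N_x$, and summation gives \eqref{remainder}.

(iii) If $(\bY,\bZ)$ satisfies \eqref{swap} and \eqref{bound}, so does $(\tilde\bY,\tilde\bZ):=(-\bZ,-\bY)$, because $\tilde Y_k+\tilde Y_n=Y_k+Y_n$ and $\tilde\bZ-\tilde\bY=\bZ-\bY$.
\end{proof}

Applying Proposition \ref{step} to each initial segment gives our main result.

\begin{thm}\label{main}
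Suppose that $(X_1,\dots,X_l)$ is WRE$(l)$, with margin $\delta_l$, for $l=2,\dots,n$. Then $\bX$ is SIAMX* and SIAMN*. For $l\ge3$, the inequality $|M_{l-1}|\lest|M_l|$ is strict if
\begin{equation}\label{strict}
\Pr\big[X_l>\max(|M_{l-1}|,|M'_{l-1}|),\ \ M_{l-1}-M'_{l-1}<\delta_l(M_{l-1}+X_l)\big]>0.
\end{equation}
The inequality for the minima is strict if $-\bX$ satisfies \eqref{strict}.
\end{thm}

\begin{proof}
The inequalities follow from parts (i) and (iii) of the proposition. For $l=2$ the reverse exchange maps $W_x$ onto $N_x$, so \eqref{gap} vanishes; this is Theorem 2.4 of \citet{JP}. Finally, the event in \eqref{strict} is the union over rational $x\ge0$ of the events in \eqref{remainder}, with $n=l$.
\end{proof}

\begin{rem}
Under RE$(l)$ the margin $\delta_l$ can be taken arbitrarily large, and then \eqref{strict} follows from $\Pr[X_l>\max(|X_1|,\dots,|X_{l-1}|)]>0$. Thus Theorem \ref{main} contains Theorem 3.6 of \citet{JP}, including its conditions for strict inequality.\done
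\end{rem}

\begin{example}
Let $\xi_1,\dots,\xi_{n+1}$ be exchangeable and let $X_i:=\xi_{i+1}-\xi_i$. Interchanging $\xi_{l-1}$ and $\xi_{l+1}$ turns $(X_{l-1},X_l)$ into $(-X_l,-X_{l-1})$, adds $X_{l-1}+X_l$ to $X_{l-2}$ if $l\ge3$, and fixes the earlier increments. Hence $(X_1,\dots,X_l)$ is RE$(l-1,l;\mathbf 0)$. The increments of any exchangeable sequence are therefore SIAMX* and SIAMN*.\done
\end{example}

The next example uses all $n-1$ exchanges.

\begin{example}\label{gibbs}
Suppose that every pair $(X_i,X_j)$, $i\ne j$, is RE, and that $\bX$ has a probability density function (pdf)
\[
f(\by)\propto\exp\Big\{-\sum_iU_i(y_i)-\sum_{i<j}V_{ij}(y_i-y_j)\Big\}
\]
with $U_i,V_{ij}:\R\to\R$ convex. We show that $\bX$ is totally SIAMX and totally SIAMN.

Two known results are needed. First, under a pdf whose logarithm is supermodular, coordinatewise nondecreasing functions are nonnegatively correlated \citep{FKG,KR}. Second, let $\nu',\nu$ be measures of equal finite mass on a Polish space with a closed partial order, and suppose that $\nu'(A)\le\nu(A)$ for all increasing Borel sets $A$. Then they have a coupling under which the $\nu'$-component lies below the $\nu$-component \citep{Strassen,KKO}.

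Fix $k<n$. The involution $R\by:=\by-(y_k+y_n)\mathbf 1$ preserves Lebesgue measure and interchanges $H:=\{y_k+y_n<0\}$ with $-H$. Let $\nu$ and $\nu'$ be the measures on $H$ with densities $f$ and $f\circ R$. They have the same $(y_k,y_n)$-marginal, because $(X_k,X_n)$ is RE. For fixed $(y_k,y_n)$ and $s:=-(y_k+y_n)>0$, convexity shows that $\log f$ is supermodular in the remaining coordinates and that
\[
\frac{f(R\by)}{f(\by)}=\exp\sum_i\big[U_i(y_i)-U_i(y_i+s)\big]
\]
is nonincreasing in them. Order $H$ by writing $\by'\preceq\by$ if $\by'\le\by$ coordinatewise, with equality in coordinates $k$ and $n$. The first result, applied conditionally on $(y_k,y_n)$, gives $\nu'(A)\le\nu(A)$ for all increasing $A$. The second then gives a measure $\pi$ on $\{(\by,\by')\mid\by'\preceq\by\}$ with marginals $\nu$ and $\nu'$.

Let the distribution of $(\bY,\bZ)$ be the sum of the images of $\pi$ under $(\by,\by')\mapsto(\by,R\by')$ and $(\by,\by')\mapsto(R\by',\by)$. Both marginals have pdf $f$, and \eqref{swap} and \eqref{bound} hold with $\bb=\mathbf 1$. The same construction works for any pair of indices, and the couplings restrict to subvectors. The assertion now follows from Proposition \ref{step} with equal weights.

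For instance, index the coordinates by a discrete torus, let all $U_i$ equal one even convex function, and let $V_{ij}$ equal another for neighboring sites and zero otherwise. Then $y_i\mapsto-y_{k+l-i}$ preserves $f$, so every pair $(X_k,X_l)$ is RE.\done
\end{example}

\section{Sharpness of the Weight Condition}

Some control of the drift is indispensable.

\begin{example}\label{six}
Let $\bX$ be uniform on the six vectors obtained by permuting the coordinates of $\pm(1,1,0)$. Every pair of coordinates is RE, but $\Pr[M_2=0]=\frac13<\frac12=\Pr[M_3=0]$. So $\bX$ is not SIAMX.\done
\end{example}

In fact, \eqref{weights} describes exactly how much control is needed.

\begin{thm}\label{sharp}
Let $n\ge3$ and $\emptyset\ne J\subseteq\{1,\dots,n-1\}$. For each $k\in J$ let a nonnegative vector $\bb_k=(b_{ik}\mid i\ne k,n)$ be given. The following are equivalent:

(a) every $\bX$ that is RE$(k,n;\bb_k)$ for all $k\in J$ satisfies $|M_{n-1}|\lest|M_n|$;

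(b) there are $c_1,\dots,c_{n-1}\ge0$, not all zero and vanishing outside $J$, such that \eqref{weights} holds for all $k\in J$.
\end{thm}

\begin{proof}
Proposition \ref{step} shows that (b) implies (a). Suppose that (b) fails. We construct a counterexample with finite support.

\emph{Step 1.} We first find $s_1,\dots,s_{n-1}>0$ such that
\begin{equation}\label{bad}
\text{for each $k\in J$ there is an $i\ne k,n$ with }b_{ik}s_k>s_i.
\end{equation}
The argument adapts the standard construction of potentials from extremal paths in a directed graph. Call $A\subseteq\{1,\dots,n-1\}$ \emph{admissible} if it contains every index outside $J$, and there are positive $s_i$, $i\in A$, such that the requirement in \eqref{bad} is met for every $k\in A\cap J$ by some $i\in A$. The complement of $J$ is admissible. Let $A$ be a maximal admissible set, and suppose that its complement $B\subseteq J$ is nonempty.

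We have $b_{ik}=0$ for $k\in B$ and $i\in A$, since otherwise $k$ could be added to $A$ with a large $s_k$. Define the \emph{gain} of a walk $k_0,\dots,k_r$ in $B$, with consecutive indices distinct, to be $\prod_{j=1}^rb_{k_jk_{j-1}}$; the gain is 1 if $r=0$. Suppose that a simple cycle of length $r$ had gain $\theta^r$ with $\theta>1$. Setting $s_{k_0}=1$ and $s_{k_j}=b_{k_jk_{j-1}}s_{k_{j-1}}/\theta$, we could add the whole cycle to $A$. Hence every simple cycle has gain at most 1, and deleting such a cycle from a walk does not lower its gain.

For $i\in B$, the largest gain $c_i$ of a walk ending at $i$ therefore exists, and $c_i\ge1$. Extending a walk by one step shows that $b_{ik}c_k\le c_i$ for distinct $i,k\in B$. With $c_i:=0$ on $A$ we obtain (b), a contradiction. So $B$ is empty and \eqref{bad} holds.

\emph{Step 2.} We build a tree whose nodes carry points of $\R^n$ and whose edges have labels in $J$. The root carries $(-s_1,\dots,-s_{n-1},0)$. For each $k\in J$, an edge labeled $k$ joins the root to a child carrying the point $\bp^k$ given by
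\[
p^k_k=0,\qquad p^k_n=s_k,\qquad p^k_i=-s_i+b_{ik}s_k\quad(i\ne k,n).
\]
By \eqref{bad}, $m(\bp^k)>0$. Now consider any node other than the root, with point $\by$. For every $j\in J$ that differs from the label of the edge to its parent and has $y_j+y_n\ne0$, attach a child by an edge labeled $j$. This child carries the point $\bz$ with $(z_j,z_n)=(-y_n,-y_j)$ and, for $i\ne j,n$,
\[
z_i=\begin{cases}\max(y_i,y_j),&\text{if }y_j+y_n>0\quad\text{(a \emph{raising} step)},\\
\min(y_i,y_j),&\text{if }y_j+y_n<0\quad\text{(a \emph{lowering} step)}.\end{cases}
\]

After a raising step, $z_i+z_n\ge0$ for all $i\ne j,n$, so only raising steps can follow. Also $z_n<y_n$ and, since $n\ge3$, $m(\bz)\ge m(\by)$. After a lowering step, only lowering steps can follow, and $z_n>y_n$; if $y_n>0$ then $m(\bz)<0$.

Along any branch below $\bp^k$, the last coordinate is thus strictly monotone. Each step draws the values $z_1,\dots,z_{n-1},-z_n$ from among $y_1,\dots,y_{n-1},-y_n$, so the tree is finite. Moreover, $m>0$ at each $\bp^k$ and after raising steps, while $m<0$ at the root and after lowering steps.

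\emph{Step 3.} Let $\bX=\bY$ be the point carried by a uniformly chosen node, and fix $j\in J$. Each node meets at most one edge labeled $j$, and it meets none only if $y_j+y_n=0$. Let $\bZ$ be the point at the other end of this edge, or $\bZ=\bY$ if there is none. This defines an involution of the nodes, so $\bZ\eqd\bY$, and \eqref{swap} holds.

For the edge at the root, \eqref{bound} holds with equality. For any other edge, the coordinates $i\ne j,n$ are at least as large at the end where $y_j+y_n<0$ as at the other end, so \eqref{bound} holds because $\bb_j\ge0$. Hence $\bX$ is RE$(j,n;\bb_j)$ for all $j\in J$. But $M_n=0$ at the root, so $\Pr[M_{n-1}=0]=0<\Pr[M_n=0]$, and (a) fails.
\end{proof}

\begin{example}
Let $J=\{1,\dots,n-1\}$ and let all $b_{ik}$ equal $b\ge0$. Considering a largest weight shows that (b) holds if and only if $b\le1$. For $n=3$ and $b=1+\epsilon$, the construction with $s_1=s_2=1$ gives the uniform distribution on
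\[
(-1,-1,0),\quad(0,\epsilon,1),\quad(\epsilon,0,1),\quad(\epsilon,-1,-\epsilon),\quad(-1,\epsilon,-\epsilon).
\]
Thus no common drift bound larger than the one in Example \ref{gibbs} suffices.\done
\end{example}

\section{Oblique Reverse Exchangeability}

The condition RE$(k,n)$ is invariance under the orthogonal reflection in the hyperplane $y_k+y_n=0$. We now allow the reflection to be oblique. (For probability inequalities under groups of reflections, see \citealp{EP}.)

\begin{defn}
For $k\ne l$, the vector $\bX$ is \emph{obliquely reverse exchangeable}, designated by \emph{ORE$(k,l)$}, if there is a $\bb\in\R^n$ with $b_k=b_l=1$ such that
\begin{equation}\label{ore}
\bX\eqd\bX-(X_k+X_l)\,\bb .
\end{equation}
\end{defn}

The map in \eqref{ore} sends $(X_k,X_l)$ to $(-X_l,-X_k)$, so ORE is RE when $n=2$. The property is inherited by every subvector containing $X_k$ and $X_l$. No bound is placed on the other $b_i$, and no density or moments are assumed.

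\begin{prop}\label{auto}
If $\bX$ is ORE$(k,n)$ for every $k<n$, then $\bX$ is WRE$(n)$.
\end{prop}

\begin{proof}
If $X_k+X_n=0$ almost surely for some $k$, then $\bX$ is RE$(k,n)$. Assume otherwise, and let $R_k\by:=\by-(y_k+y_n)\bb_k$ be the linear involutions given by \eqref{ore}. The pair $(\bX,R_k\bX)$ satisfies \eqref{swap} and \eqref{bound} with drifts $b_{ik}$, so only the weights remain to be found.

Let $L$ be the linear span of the support of $\bX$. Each $R_k$ maps $L$ onto itself. Also $\bb_k\in L$, since $y_k+y_n$ does not vanish identically on $L$. There is an inner product on $L$ that makes every $R_k$ orthogonal. This follows from the known compactness of the symmetry group of a nondegenerate distribution (cf.\ \citealp{Bill}), but can also be seen directly, as follows.

For $a$ in the dual space $L^*$, put $\psi(a):=\mathrm E\min(1,|a(\bX)|)$. This function is continuous, positive for $a\ne0$, and nondecreasing along rays from 0. For small $\eta>0$, the set $D:=\{\psi<\eta\}$ is therefore a bounded neighborhood of 0. The linear involutions $a\mapsto a\circ R_k$ preserve both $D$ and Lebesgue measure. Hence $\langle\by,\bz\rangle:=\int_Da(\by)a(\bz)\,da$ is an inner product of the required kind.

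Choose $u_i\in L$ with $y_i=\langle u_i,\by\rangle$ for all $\by\in L$, and set
\[
c_k:=\|u_k+u_n\|^2>0 .
\]
The orthogonal map $R_k$ fixes $(u_k+u_n)^\perp$ pointwise and negates $\bb_k$, and $\langle u_k+u_n,\bb_k\rangle=2$. Therefore $\bb_k=2(u_k+u_n)/c_k$. The $k$th and $n$th coordinates of $\bb_k$ are equal, so $\langle u_k-u_n,u_k+u_n\rangle=0$, that is, $\|u_k\|=\|u_n\|$. Consequently
\[
c_i-b_{ik}c_k=\|u_i+u_n\|^2-2\langle u_i,u_k+u_n\rangle=\|u_i-u_k\|^2\ge0,
\]
which is \eqref{weights}.
\end{proof}

To pass from an index set $S$ to $S\cup\{l\}$, apply Propositions \ref{auto} and \ref{step} to the corresponding subvector, with $X_l$ listed last. This gives the following multivariate form of the bivariate theorem of Jiang and Perlman. By Example \ref{six}, it would be false with pairwise RE as the hypothesis.

\begin{thm}\label{oblique}
If $\bX$ is ORE$(k,l)$ for all $k\ne l$, then $\bX$ is totally SIAMX and totally SIAMN.
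\end{thm}

\begin{example}\label{elliptical}
Call $\bX$ \emph{standard elliptical} if $X_i=u_i'\xi$, where $u_1,\dots,u_n$ are unit vectors in $\R^d$ and the distribution of $\xi$ is orthogonally invariant. These are the centered elliptical distributions with equal scales. The correlation matrix $(\rho_{ij}):=(u_i'u_j)$ is arbitrary and may be singular.

If $\rho_{kl}=-1$, then \eqref{ore} is trivial. Otherwise, reflecting $\xi$ in the hyperplane orthogonal to $u_k+u_l$ gives \eqref{ore} with
\begin{equation}\label{elldrift}
b_i=\frac{\rho_{ik}+\rho_{il}}{1+\rho_{kl}}.
\end{equation}
Hence \emph{every standard elliptical vector is totally SIAMX and totally SIAMN}.

The drifts \eqref{elldrift} can be arbitrarily large, so equal weights need not work. If all $\rho_{kn}>-1$, the weights $c_i=1+\rho_{in}\le2$ satisfy $c_i-b_{ik}c_k=1-\rho_{ik}$. For $n\ge3$ it follows that
\begin{equation}\label{ellmargin}
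\delta=\tfrac12\min_{i<k<n}(1-\rho_{ik})
\end{equation}
is a margin. If some $\rho_{kn}=-1$, then $\bX$ is RE$(k,n)$, so this margin is again available. For a nonsingular normal or $t$ distribution with $n\ge3$, the right side of \eqref{remainder} is then positive for every $x>0$, because $D_x$ contains a neighborhood of $(0,\dots,0,2x)$.\done
\end{example}

\begin{cor}\label{normal}
Let $\bX$ be centered normal with unit variances and any correlation matrix $\mathbf R$. Then \eqref{multid} holds, and its left side does not decrease when a coordinate is deleted. For each $x>0$, equality holds in \eqref{multid} if and only if at most two of $X_1,\dots,X_n$ are distinct as random variables.
\end{cor}

\begin{proof}
The left side of \eqref{multid} is $F_{|M_n|}(x)$, so Example \ref{elliptical} gives the inequalities. With at most two distinct coordinates, \eqref{bivid} gives equality. By monotonicity, it remains to prove strict inequality when $n=3$ and $u_1,u_2,u_3$ are distinct. The margin \eqref{ellmargin} is then positive in every ordering of the coordinates. By \eqref{remainder}, it suffices to find an ordering for which the support of $\bX$ contains a point $(t,t,y)$ with $|t|<x<y$, since such a point is interior to $D_x$.

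This is clear if the $u_i$ are linearly independent. Otherwise they span a plane, and the support is $\{\by\mid\sum a_iy_i=0\}$, where $\sum a_iu_i=0$ is the linear relation among them. Three distinct points of a circle are not collinear, so $\sum a_i\ne0$. Rescale and relabel so that $\sum a_i=1$ and $a_3\le\frac13$. Then $|a_3|<1-a_3$, and we may take $t=-a_3y/(1-a_3)$ with $y$ slightly larger than $x$.
\end{proof}

\begin{example}
(Example \ref{elliptical} continued.) Stochastic order is preserved under almost sure limits. So for a centered Gaussian process with continuous paths and constant variance, $|\max_{0\le t\le T}X_t|$ is stochastically nondecreasing in $T$, whatever the correlation function.

If instead $\xi$ is uniform on the unit sphere and $A_i$ is the cap $\{u_i'\xi>x\}$, $x\ge0$, then by symmetry $\Pr[|M_n|>x]=\Pr[\bigcup A_i]+\Pr[\bigcap A_i]$. Thus, for congruent caps no larger than a hemisphere, the area of the union plus the area of the intersection cannot decrease when a cap is added.\done
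\end{example}

\section{Weak Reverse Subexchangeability}

The proof of Proposition \ref{step}(i) uses the couplings only on the sets $W_x$, all of which lie in $W:=\{\by\mid m(\by)<-|y_n|\}$. This suggests a one-sided condition.

\begin{defn}
The vector $\bX$ is \emph{weakly reverse subexchangeable}, designated by \emph{WR$_{\mathrm E}(n)$}, if it satisfies Definition \ref{wre} with \eqref{swap} and \eqref{bound} required only on the event $\{\bY\in W\}$.
\end{defn}

The same proof, without change, gives:

\begin{thm}\label{sub}
If $\bX$ is WR$_{\mathrm E}(n)$, then $|M_{n-1}|\lest|M_n|$. Hence $\bX$ is SIAMX if $(X_1,\dots,X_l)$ is WR$_{\mathrm E}(l)$ for $l=2,\dots,n$.
\end{thm}

\begin{rem}\label{metro}
Suitable couplings are supplied by the rule of \citet{Metro}. Let $\xi$ have density $f$ with respect to Lebesgue or counting measure, and let $R$ be an involution preserving that measure. Given $\xi$, set $\xi^*=R\xi$ with probability $\min(1,f(R\xi)/f(\xi))$, and set $\xi^*=\xi$ otherwise. The mass that moves has the $R$-invariant density $\min(f,f\circ R)$, so $\xi^*\eqd\xi$. Moreover, $\xi^*=R\xi$ whenever $f(R\xi)\ge f(\xi)$.

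Take $\xi=\bX$, and let $R$ replace $(y_k,y_n)$ by $(-y_n,-y_k)$. The condition UR$_{\mathrm E}(k,n)$ of \citet{JP} says that $f\circ R\ge f$ on $W$, so it implies WR$_{\mathrm E}(n)$. Thus Theorem \ref{sub} contains the SIAMX assertion of their Theorem 4.9.\done
\end{rem}

\begin{thm}\label{means}
Let $X_i=\mu_i+u_i'\xi$, where the $u_i$ are unit vectors and $\xi$ has a pdf that is a nonincreasing function of $\|\xi\|$. If $\mu_i+\mu_j\ge0$ for all $i\ne j$, then $\bX$ is totally SIAMX. For a nonsingular normal vector with equal variances, this condition on the means is also necessary.
\end{thm}

\begin{proof}
The hypotheses pass to subvectors in any order, so it suffices to verify WR$_{\mathrm E}(n)$. Put $\rho_{ij}=u_i'u_j$. If $\rho_{kn}=-1$ for some $k$, then $X_k+X_n=\mu_k+\mu_n\ge0$. In that case $\Pr[\bX\in W]=0$ and the condition is vacuous. Otherwise, for each $k<n$, let
\[
R_k\xi:=\xi-\frac{X_k+X_n}{1+\rho_{kn}}\,(u_k+u_n)
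\]
be the reflection of $\xi$ in the affine hyperplane $\{X_k+X_n=0\}$. It acts on $\bX$ as in \eqref{ore} and \eqref{elldrift} with $l=n$, and
\[
\|R_k\xi\|^2-\|\xi\|^2=\frac{2(X_k+X_n)(\mu_k+\mu_n)}{1+\rho_{kn}}\le0\qquad\text{when }\bX\in W.
\]
Remark \ref{metro} now provides the couplings, and $c_i=1+\rho_{in}$ are weights as in Example \ref{elliptical}.

For necessity, \citet[Example 4.4]{JP} show that for a nonsingular normal pair with equal variances and $\mu_i+\mu_j<0$, $|\max(X_i,X_j)|$ is strictly stochastically smaller than $|X_i|$.
\end{proof}

\section{Results for Dependent Symmetric Random Variables}

Finally we allow the marginal distributions to differ in spread.

\begin{prop}\label{transform}
Let $(Y_1,\dots,Y_n)$ be SIAMX, with coordinates in an interval $I=-I$. Let $g_1,\dots,g_n:I\to\R$ be odd and nondecreasing, with $g_1\le\cdots\le g_n$ on $I\cap[0,\infty)$. Then $(g_1(Y_1),\dots,g_n(Y_n))$ is SIAMX.
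\end{prop}

\begin{proof}
Fix $l\ge2$. For $i\le l$ put $X_i:=g_i(Y_i)$ and $\tilde X_i:=g_l(Y_i)$, with running maxima $M_i$ and $\tilde M_i$. Since $|\tilde M_i|=g_l(|\max(Y_1,\dots,Y_i)|)$, we have $|\tilde M_{l-1}|\lest|\tilde M_l|$. The identity \eqref{gap} holds for any random vector. Adding $\Pr[M_{l-1}<-x,\ X_l>x]$ to both of its terms gives, for $x\ge0$,
\begin{equation}\label{gap2}
F_{|M_{l-1}|}(x)-F_{|M_l|}(x)=\Pr[M_{l-1}\le x<X_l]-\Pr[M_{l-1}<-x\le X_l].
\end{equation}
Now $X_l=\tilde X_l$, and each $X_i$ lies between $0$ and $\tilde X_i$. So $\tilde M_{l-1}\le x$ implies $M_{l-1}\le x$, and $M_{l-1}<-x$ implies $\tilde M_{l-1}<-x$. Hence \eqref{gap2} is at least as large as the corresponding difference for the $\tilde X_i$, which is nonnegative.
\end{proof}

We say that $\bX$, with marginal cdfs $F_i$, has an \emph{elliptical copula} if
\[
\bX\eqd\big(F_1^{-1}(G(Y_1)),\dots,F_n^{-1}(G(Y_n))\big)
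\]
for a standard elliptical $\bY$ with continuous marginal cdf $G$. Independent coordinates are obtained by taking the $Y_i$ independent standard normal.

\begin{thm}\label{copula}
Suppose that $\bX$ has an elliptical copula, each $X_i$ is symmetric about 0, and $|X_1|\lest\cdots\lest|X_n|$. Then $\bX$ is SIAMX and SIAMN.
\end{thm}

\begin{proof}
Let $Q_i$ be the quantile function of $|X_i|$, with $Q_i(0):=0$, so that $Q_1\le\cdots\le Q_n$. By symmetry, $F_i^{-1}((1+t)/2)=\operatorname{sgn}(t)Q_i(|t|)$ for all but countably many $t\in(-1,1)$. On the symmetric interval $I:=\{y\mid 0<G(y)<1\}$, define
\[
g_i(y):=\operatorname{sgn}(2G(y)-1)\,Q_i(|2G(y)-1|).
\]
Each $2G(Y_i)-1$ is uniform on $(-1,1)$, so $\bX\eqd(g_1(Y_1),\dots,g_n(Y_n))$. By Example \ref{elliptical} and Proposition \ref{transform}, $\bX$ is SIAMX. The same representation gives $\bX\eqd-\bX$, so $\bX$ is SIAMN.
\end{proof}

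For normal marginals the ordering assumption cannot be relaxed.

\begin{cor}
Let $\sigma_1,\dots,\sigma_n>0$. All centered normal vectors with these standard deviations are SIAMX if and only if $\sigma_1\le\cdots\le\sigma_n$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{copula}. For necessity, suppose that $\sigma_k>\sigma_l$ for some $k<l$. Later coordinates play no role, so take $l=n$. Let $U,V$ be independent standard normal variables and set
\[
X_k=\sigma_kU,\qquad X_n=\sigma_nV,\qquad X_j=\sigma_j(U-V)/\sqrt2\quad(j\ne k,n).
\]
If $\bX\in N_x$, then $V>0$. In addition, either $|X_k|\le x$, or else $U<0$ and $|X_j|\le x$ for some $j\ne k,n$. The latter case forces $|U|+|V|\le\sqrt2\,x/\sigma_j$, so it has probability $O(x^2)$ as $x\downarrow0$. On the other hand, for a large enough constant $C$, the conditions $|V|\le x/\sigma_n$ and $U<-Cx$ imply $\bX\in W_x$. Therefore
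\[
\Pr[\bX\in N_x]-\Pr[\bX\in W_x]\le\frac{x}{\sqrt{2\pi}}\Big(\frac1{\sigma_k}-\frac1{\sigma_n}\Big)+O(x^2).
\]
This is negative for small $x>0$, so by \eqref{gap}, $\bX$ is not SIAMX.
\end{proof}

\end{document}
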